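# A FREEZING TRANSITION FOR THE EMML AND SMART ITERATES IN BACKGROUND-DOMINATED TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the "expectation maximization maximum likelihood" algorithm (EMML) is run on noisy data, the image first improves, then becomes grainy, and finally breaks up into isolated bright pixels. We determine how the break-up happens, and at which iteration, for parallel-beam Poisson data on an $n$ by $n$ grid as $n\to\infty$. We assume a positive, piecewise Lipschitz object and starting image, bins finer than the pixels, many counts per bin, a noise-equivalent count $n^\gamma$ with $1<\gamma<3$, and a ratio of true to background counts that is $o(1/\log^2 n)$. Up to a vanishing fraction of the total intensity, the iteration reduces to one scalar logistic equation per pixel, driven by the back-projected noise. This holds from before the noise is visible until any fixed multiple of an explicit critical iteration number $k_c$. Before $k_c$ the image is log-normal. After $k_c$ that law fails and a universal profile replaces it. Under one further condition on the counts per bin, the "simultaneous multiplicative algebraic reconstruction technique" (SMART) follows the same path.

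**1. Introduction.** In 1982 Shepp and Vardi [1] brought the EMML algorithm into emission tomography, and its convergence was established in [2] by means of the information geometry of [3]. The SMART algorithm goes back to Schmidlin [4] and to Darroch and Ratcliff [5]. Byrne [6,7] developed the two methods side by side, as minimizers of $KL(y,Px)$ and $KL(Px,y)$, where $KL(a,b)=\sum a_m\log(a_m/b_m)+b_m-a_m$.

It was noticed early [8] that on noisy data the EMML images deteriorate as the iteration proceeds. Two kinds of theory address this. Barrett, Wilson and Tsui [9,10] linearized the iteration in the noise and arrived at an approximate log-normal law for the pixel values; Qi [11] extended this type of analysis to other algorithms. The second kind of theory concerns the limit. Under a rank condition, Byrne [6,7] showed that for $I$ inconsistent equations the limit of either algorithm has fewer than $I$ nonzero entries, and he reported that the two supports coincided in his simulations. Pouchol and Verdier [12,13] obtained sparsity theorems in the continuum. The first theory presupposes that the noise in the image is small, and the second that the iteration has converged. We know of no theorem describing the passage from one stage to the other.

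Here we describe that passage for a tomograph with a large known background. The precise assumptions are (A1)–(A4) in §2.1; they exclude the background-free model of [7]. Let $x^*$ be the object. Write the back-projection of the relative noise at pixel $j$ as $\sigma\zeta_j$, where $\zeta_j$ has variance close to one. Suppose that a single pixel has signal-to-noise ratio $n^{-\alpha}$, with $0<\alpha<1$, and put
$$\tau=\sqrt{2\alpha\log n},\qquad k_c=\tau/\sigma .$$
We show that, for $1/(\sigma\tau)\le k\le\theta k_c$ with $\theta<1$,
$$x_j^k\approx x_j^*\exp(k\sigma\zeta_j-k^2\sigma^2/2). \tag{1.1}$$
The error, summed over the pixels, is a vanishing fraction of the total intensity. So a log-normal law persists far beyond the range of linearization, while the intensity moves onto ever fewer pixels. At $k_c$ this process stops. If $k/k_c\to\theta>1$, then
$$x_j^k\approx(\sigma\tau)^{-1}\,\Xi\big(\theta,\tau(\zeta_j-t_j)\big), \tag{1.2}$$
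where $t_j$ is an explicit threshold and the function $\Xi$ depends on no feature of the model. For $\theta\ne1$, half of the intensity is carried by $n^{2-\alpha\min(\theta,1)^2+o(1)}$ pixels. These formulas are the same for EMML and SMART and do not involve the starting image.

The transition resembles the freezing of Derrida's random energy model [14], with the iteration number as inverse temperature. Our main estimate pairs the residual with the accumulated dual variable, as is done for Bregman iterations with a quadratic data term in [15]. For SMART, $\log x^k-\log x^0$ is the back-projection of such a variable; this fact underlies the telescoping argument of [7]. For EMML there is a defect, which we shall bound.

As in [7], statements are labeled by the algorithm to which they apply. We begin with the algorithms, then study a single pixel and the noise, and prove the main results, EMML-SMART 5–8, in §5.

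**2. The EMML and SMART algorithms.**

**2.1. The model.** Divide $\Omega=[-\frac12,\frac12]^2$ into $n^2$ square pixels with centers $p_j$, and write $|j-l|=n|p_j-p_l|$. The line $p\cdot(\cos\varphi,\sin\varphi)=\ell$ has coordinates $(\varphi,\ell)\in[0,\pi)\times[-1,1]$. Divide this rectangle into $M$ by $M$ equal bins, and let $I=M^2$. Let $P_{ij}$ be the probability that a line with uniform direction, through a uniform point of pixel $j$, falls in bin $i$. The columns of $P$ sum to one.

**Definition** Call a measurable function on $\Omega$ *regular* if it lies between two positive constants and there is a $C$ such that, for every $h>0$, its oscillation within distance $h$ of $p$ is at most $Ch$ for all $p$ outside a set of area $Ch$.

Positive Lipschitz functions are regular, and jumps along finitely many smooth curves are allowed. Fix regular $f$ and $f_0$ with $\int f=1$. The object and the starting image are
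$$x_j^*=Nf(p_j)/n^2,\qquad x_j^0=Nf_0(p_j)/n^2 .$$
The data $y_i$ are independent Poisson variables with means $\mu_i=(Px^*)_i+b$. The number $b$ is a known background per bin, such as arises from accidental coincidences [16]. Write $z=Px+b$ and $z^k=Px^k+b$.

**EMML** Here $F(x)=KL(y,z)$ and $x_j^{k+1}=x_j^k\sum_iP_{ij}y_i/z_i^k$.

**SMART** Here $F(x)=KL(z,y)$ and $x_j^{k+1}=x_j^k\exp\sum_iP_{ij}\log(y_i/z_i^k)$.

With $c_*=\frac2\pi\int_\Omega\int_\Omega|p-p'|^{-1}dp\,dp'$, define
$$\sigma^2=\frac{c_*n}{Ib},\qquad \zeta_j=\frac1\sigma\sum_iP_{ij}\frac{y_i-\mu_i}{\mu_i},\qquad d=\frac{\sigma N}{n^2},\qquad \rho=\frac N{Ib}.$$
We let $n\to\infty$ and assume, for fixed $a>0$ and $0<\alpha<1$, that

(A1) $n^{2+a}\le I\le n^{1/a}$ and $n^a\le b\le n^{1/a}$;

(A2) $d=n^{-\alpha}$;

(A3) $\rho\log^2n\to0$;

(A4) for SMART only, $I/b\le n^{-a}\sigma N$.

Condition (A2) says that the noise-equivalent count $N^2/(Ib)$ equals $n^{3-2\alpha}/c_*$. All four conditions hold, for example, with $\alpha=0.1$, $I\approx n^{2.1}$ and $\rho=1/\log^3n$. We put $\tau=\sqrt{2\log(1/d)}$ and $k_c=\tau/\sigma$, and note that
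$$\sigma/\rho=c_*/(nd)=c_*n^{\alpha-1}. \tag{2.1}$$

The letters $c$ and $C$ denote positive constants, independent of $n$, that may change from line to line. We write $A\lesssim B$ for $A\le C(\log n)^CB$. Vector norms are $|\cdot|_1$, $|\cdot|$ (Euclidean) and $|\cdot|_\infty$. Products and functions of vectors are taken entrywise, and a dot denotes the inner product.

**LEMMA 2.1.** *We have $P_{ij}\le Cn/I$ and $\sum_jP_{ij}\le Cn^2/I$. The matrix $G=P^TP/(\sigma^2b)$ satisfies*
$$G_{jj}=1+O(n^{-c}),\qquad G_{jl}\le\frac C{1+|j-l|},\qquad \sum_{j:P_{ij}>0}G_{jl}\le C\log n .$$
*There is a $\kappa<1$ such that $G_{jl}\le\kappa\sqrt{G_{jj}G_{ll}}$ for $j\neq l$ and large $n$.*

*Proof.* Let $A_j(\varphi,\ell)$ be $n^2$ times the length of the line inside pixel $j$. Then $P_{ij}$ is $2/I$ times the average of $A_j$ over bin $i$, which gives the first two bounds. At most $C(I/n)/(1+|j-l|)$ bins meet both pixels $j$ and $l$, which gives the bound on $G_{jl}$. The lines of one bin meet only $O(r)$ of the pixels $j$ with $|j-l|\le r$, for $r\ge1$, which gives the logarithmic bound.

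Integrating first over the lines, we find
$$\int A_jA_l\,d\varphi\,d\ell=nQ\big(n(p_j-p_l)\big),\qquad Q(o)=\int_\Omega\int_\Omega|o+p-p'|^{-1}dp\,dp' .$$
For directions at an angle at least $\eta$ from the axes, $|\nabla A_j|\le Cn^2/\eta^2$. The other directions carry a fraction $O(\eta)$ of $\int A_j^2$. Taking $\eta=(n/M)^{1/4}$, we see that averaging over bins changes $A_j$ by a relative $L^2$ error $O(n^{-c})$. Hence $G_{jl}=Q(n(p_j-p_l))/Q(0)+O(n^{-c})$. Finally, $Q$ vanishes at infinity, and $Q(o)<Q(0)$ for $o\ne0$ by the Cauchy-Schwarz inequality. □

Note: it follows that $b\le\mu_i\le(1+C\rho)b$, that $\sum_lG_{jl}^2\le C\log n$, and that $\sum_lG_{jl}^3\le C$.

Put $\varepsilon=\rho\tau^2+n^{-c}$, with $c$ sufficiently small. By (A3), $\varepsilon\tau^2\to0$.

**LEMMA 2.2.** *The data can be coupled with independent standard normal variables $g_i$ so that the standard normal variables $Z_j=\sum_iP_{ij}g_i/(\sum_iP_{ij}^2)^{1/2}$ satisfy, with probability tending to one,*
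$$|y-\mu|_\infty\le\sqrt b\,\log n,\qquad |Z|_\infty\le C\tau,\qquad|\zeta-Z|_\infty\le C\varepsilon/\tau. \tag{2.2}$$

*Proof.* The first two bounds are standard tail estimates. Couple by quantiles and write $(y_i-\mu_i)/\sqrt{\mu_i}=g_i+g_i'$. The $g_i'$ are independent and centered, with bounded moments of every order. The $L^1$ form of the Berry-Esseen theorem [17] gives $E|g_i'|\le Cb^{-1/2}$, so $Eg_i'^2\le Cb^{-1/3}$ by Hölder's inequality.

The weights $c_i=P_{ij}/(\sigma\sqrt{\mu_i})$ satisfy $\sum c_i^2\le C$ and $c_i\le Cn^{-1/2}$. Rosenthal's inequality [17] therefore gives
$$E\Big|\sum c_ig_i'\Big|^q\le C_q\big(b^{-q/6}+n^{-(q-2)/2}\big)\qquad(q\ge2).$$
Also $\sum c_ig_i-Z_j$ is centered normal, with standard deviation $O(\rho+n^{-c})$. Take $q$ large and use a union bound over $j$. □

The correlation of $Z_j$ and $Z_l$ is nonnegative, at most $2G_{jl}$, and at most $\kappa$ if $j\ne l$. For the rest of this section we assume (2.2) and take $n$ large. In particular, $y>0$.

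**2.2. Cross-entropy inequalities.** The next two statements are versions, with a background, of inequalities in [3,7].

**EMML 1** We have $F(x^k)-F(x^{k+1})\ge KL(x^{k+1},x^k)$. With $x^\circ=x^*(1+\sigma\zeta)$, we also have
$$KL(x^\circ,x^k)-KL(x^\circ,x^{k+1})\ge F(x^k)-F(x^*).$$

*Proof.* Jensen's inequality, with weights $P_{ij}x_j^k/z_i^k$ and $b/z_i^k$, gives $y\cdot\log(z^{k+1}/z^k)\ge x^{k+1}\cdot\log(x^{k+1}/x^k)$. This is the first assertion. With weights proportional to $P_{ij}y_i/\mu_i$ it gives
$$x^\circ\cdot\log\frac{x^{k+1}}{x^k}\ge x^\circ\cdot\log\frac{x^\circ}{x^*}+\sum_i\Big(y_i-\frac{by_i}{\mu_i}\Big)\log\frac{\mu_i}{z_i^k}.$$
The first term on the right is at least $|x^\circ|_1-|x^*|_1$. In the terms containing $b$ use $\log r\le r-1$. Since $|x^\circ|_1=\sum y_i(1-b/\mu_i)$ and $|x^{k+1}|_1=\sum y_i(1-b/z_i^k)$, the second assertion follows. □

**SMART 1** For every $x\ge0$, $KL(x,x^k)-KL(x,x^{k+1})\ge F(x^{k+1})-F(x)$. In particular, $F(x^k)-F(x^{k+1})\ge KL(x^k,x^{k+1})$.

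*Proof.* The left side equals $(z-z^{k+1})\cdot\log(y/z^k)+KL(x^{k+1},x^k)$. By the log-sum inequality, $KL(x^{k+1},x^k)\ge KL(z^{k+1},z^k)$. After this replacement the expression becomes $F(x^{k+1})-F(x)+KL(z,z^k)$. □

We measure the distance of $z$ from the noise-free data by
$$H(x)=b\sum_i\min(w_i^2,|w_i|),\qquad w=(z-\mu)/\mu ,$$
and write $H^k$ and $w^k$ when $x=x^k$. Always $w\ge-C\rho$. Separating the bins with $|w_i|\le1$ from the others gives, for any vector $\omega$,
$$|(z-\mu)\cdot\omega|\le C\big(H(x)\,b|\omega|^2\big)^{1/2}+C|\omega|_\infty H(x). \tag{2.3}$$
Let $\beta=0$ for EMML and $\beta=\log(y/\mu)-(y-\mu)/\mu$ for SMART. By (2.2) and (A4),
$$|\beta|_\infty\le n^{-c},\qquad b|\beta|^2\le n^{-c}\sigma N. \tag{2.4}$$

**EMML-SMART 2** For all $k$, $|x^k|_1\le CN$ and $H^k\le CN\big(1/(k+1)+\sigma\tau\big)$. Uniformly for $k\ge1/(\sigma\tau)$ and $m\ge0$,
$$|x^k|_1=(1+o(1))N,\qquad |x^{k+m}-x^k|_1^2\le Cm\sigma\tau N^2 .$$

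*Proof.* We have
$$F(x)-F(x^*)=D-\sigma\zeta\cdot(x-x^*)-\beta\cdot(z-\mu),$$
where $D=\sum y_i(w_i-\log(1+w_i))$ for EMML and $D=KL(z,\mu)$ for SMART. In both cases $D\ge cH(x)$. By (2.3) and (2.4),
$$F(x)-F(x^*)\ge cH(x)-C\sigma\tau(N+|x|_1). \tag{2.5}$$
Since $w^0=O(\rho)$ and, by (2.1), $\sigma\tau=o(\rho)$, the same identity gives $F(x^0)-F(x^*)\le C\rho N$.

Let $\Delta=\big||x|_1-|x^*|_1\big|$. The function $\min(w^2,|w|)$ is comparable to a convex one, so Jensen's inequality gives $H(x)\ge c\min(\rho\Delta^2/N,\Delta)$. As $F(x^k)$ decreases, (2.5) now yields $|x^k|_1\le CN$.

Summing EMML 1, or SMART 1 with $x=x^*$, gives $F(x^k)-F(x^*)\le CN/(k+1)$. The bound on $H^k$ follows from (2.5). For $k\ge1/(\sigma\tau)$ it gives $\Delta=o(N)$, while $|x^*|_1\sim N$.

For such $k$ the whole remaining decrease of $F$ is at most $C\sigma\tau N$. Pinsker's inequality,
$$|x-x'|_1^2\le C(|x|_1+|x'|_1)KL(x,x'), \tag{2.6}$$
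shows that $|x^{l+1}-x^l|_1^2\le CN(F(x^l)-F(x^{l+1}))$. Sum over $l$ and apply the Cauchy-Schwarz inequality. □

**2.3. The logarithm of the iterates.** Define $v^k=(y/\mu)\,w^k/(1+w^k)$ for EMML and $v^k=\log(1+w^k)$ for SMART. Put $V^k=\sum_{l<k}v^l$, and define the defect $B^k$ by
$$\log x^k=\log x^0+k\sigma\zeta+P^T(k\beta-V^k)-B^k. \tag{2.7}$$

**EMML 3** We have $B^0=0$ and
$$0\le B_j^{k+1}-B_j^k\le C\sigma^2\tau^2+C\sum_iP_{ij}\min\big((w_i^k)^2,|w_i^k|\big).$$

*Proof.* The multiplier of $x_j^k$ is $1+r$, where $r=\sigma\zeta_j-(P^Tv^k)_j$. So the increment of $B_j$ is $\Psi(r)=r-\log(1+r)\ge0$.

Write $1+r=(1+\sigma\zeta_j)(1+r')$. Then $r'$ is an average of the numbers $-w_i^k/(1+w_i^k)$, with weights at most $CP_{ij}$, and $\Psi(r)=\Psi(\sigma\zeta_j)+\Psi(r')+\sigma\zeta_jr'$. Bound the last term by $\sigma^2\zeta_j^2+r'^2$, and apply Jensen's inequality to $\Psi(r')+r'^2$. □

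**SMART 3** $B^k=0$ for all $k$.

*Proof.* Take logarithms in the iteration. □

Note: for both algorithms $v^k\ge-C\rho$ and $b|v^k|^2\le CH^k$. Moreover,
$$z^k-\mu=bv^k+e^k+\bar e^k,\qquad e^k\ge0,\quad|e^k|_1\le CH^k,\quad|\bar e^k|\le C(\rho+n^{-c})\,b|v^k|. \tag{2.8}$$
To see this, take $e=\mu w^2/(1+w)$ and $\bar e=(\mu^2/y-b)v$ for EMML, and $e=\mu(w-\log(1+w))$ and $\bar e=(\mu-b)v$ for SMART.

**3. A single pixel.** The comparison process uses the time $s=\sigma k$ and the intensity $X=\sigma x_j$. A pixel with noise value $u$ grows at the rate $u$, is slowed by its own intensity, and feels a common field that keeps the mean intensity correct:
$$\partial_sX=X\,(u-\psi'(s)-X),\qquad X(0,u)=\delta,\qquad EX(s,Z)=\delta. \tag{3.1}$$
Here $Z$ is standard normal, with distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. With $\psi(0)=-\log\delta$, the logistic equation is solved by
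$$Y(s,u)=\log\Big(1+\int_0^se^{ru-\psi(r)}dr\Big),\qquad X=\partial_sY=e^{su-\psi(s)-Y}. \tag{3.2}$$
We attach the subscript $\delta$ when it is needed. Throughout, $\delta/d$ stays in a compact subset of $(0,\infty)$, and all estimates are uniform in $\delta$.

Define $t=t_\delta$ by $E(Z-t)_+=\delta$. The usual tail asymptotics give
$$t=\tau+o(1),\qquad\bar\Phi(t)\sim\tau\delta,\qquad\Phi'(t)\sim\tau^2\delta. \tag{3.3}$$

**3.1. Basic estimates.**

**LEMMA 3.1.** *Problem (3.1) has a unique solution for all $s\ge0$, and*

(a) $0\le Y_u\le s\min(1,Y)$, $\;0\le Y_{uu}\le s^2\min(1,Y)$, *and* $Y(s,u)\le\delta s/\bar\Phi(u)$;

(b) $\log X$ *is concave in $u$, with slope in* $[0,s]$;

(c) $\mathcal E(s)=E(X^2/2-ZX)$ *decreases,* $EX^2\le\delta^2+2\delta s$, $\;|\psi'|\le s+\delta$, *and* $X\le|u|+s+\delta$.

*Proof.* The constraint on the mean is the Volterra equation
$$\psi(s)=-\log\delta+\log Ee^{sZ-Y(s,Z)}. \tag{3.4}$$
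Successive approximation gives a unique local solution, smooth in $s$ and $\delta$. The bound on $\psi'$ will continue it for all time.

As a function of $u$, $Y$ is the logarithmic Laplace transform of a measure on $[0,s]$. The corresponding tilted probability gives mass $1-e^{-Y}$ to $(0,s]$, and its mean and variance are $Y_u$ and $Y_{uu}$. Together with $EY=\delta s$, this proves (a) and (b).

Since $E\partial_sX=0$, we have $\delta\psi'=E(ZX)-EX^2$ and $\mathcal E'=-E[X(Z-\psi'-X)^2]\le0$. Hence $EX^2\le\delta^2+2E(ZX)$. Also $E(ZX)=EX_u$ lies in $[0,\delta s]$. The bounds on $EX^2$ and $\psi'$ follow. Finally, $X$ decreases in $s$ whenever it exceeds $u-\psi'$. □

**LEMMA 3.2.** *For fixed $\theta$ and $s\le\theta\tau$, we have $|\delta\,\partial_\delta\psi_\delta(s)|\le e^{C\tau}=n^{o(1)}$.*

*Proof.* By (3.4), the function $\chi=-\delta\,\partial_\delta\psi$ satisfies
$$\chi(s)=1+\delta^{-1}E\Big[Xe^{-Y}\int_0^se^{rZ-\psi(r)}\chi(r)\,dr\Big].$$
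The kernel is positive, with total mass $1-\delta^{-1}E(Xe^{-Y})$. So it suffices to show that $E(Xe^{-Y})\ge\delta e^{-C\tau}$. By (c), the event $Z>\tau+1$ contributes at most $Cde^{-\tau}\le\delta/2$ to $EX$. Off that event, (a) and (3.3) give $Y\le Y(s,t)+2s\le C\tau$. □

**3.2. Before the critical time.**

**LEMMA 3.3.** *If $\theta<1$, then $E|X(s,Z)-\delta e^{sZ-s^2/2}|=o(\delta)$, uniformly for $s\le\theta\tau$.*

*Proof.* From (3.4), $\psi\le-\log\delta+s^2/2$, so $X\ge\delta e^{su-s^2/2}e^{-Y}$. The two functions being compared have equal means. Their distance is therefore at most $2\delta E(1-e^{-Y(s,Z+s)})$. With probability tending to one, $Z+s\le(1+\theta)\tau/2$, and on that event $Y\to0$ uniformly by Lemma 3.1(a). □

**3.3. After the critical time.**

**LEMMA 3.4.** *There is exactly one positive continuous function $\lambda$ on $(1,\infty)$, integrable near $1$, for which*
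$$\Xi(\theta,\xi)=\frac{\lambda(\theta)e^{\theta\xi}}{1+\int_1^\theta\lambda(r)e^{r\xi}dr}\quad\text{satisfies}\quad\int_{-\infty}^\infty\Xi(\theta,\xi)e^{-\xi}d\xi=1\quad\text{for all }\theta>1. \tag{3.5}$$
*If $s/\tau\to\theta>1$, then $E|X(s,Z)-\tau^{-1}\Xi(\theta,\tau(Z-t))|=o(\delta)$.*

*Proof.* We begin with uniqueness. For a solution of (3.5), let $W$ be the logarithm of the denominator. Then $\partial_\theta W=\Xi$ and $\int We^{-\xi}d\xi=\theta-1$. Since $W\le C_\theta(1+\xi_+)$, also $\int W^2e^{-\xi}d\xi<\infty$. For two solutions, $\log\Xi_1-\log\Xi_2+W_1-W_2$ does not depend on $\xi$. By Fubini's theorem and the normalization in (3.5),
$$\frac12\int(W_1-W_2)^2e^{-\xi}d\xi=-\int_1^\theta\!\!\int(\Xi_1-\Xi_2)(\log\Xi_1-\log\Xi_2)e^{-\xi}d\xi\,dr\le0 .$$
So the solutions coincide.

For existence and convergence, put $\lambda_n(r)=\tau e^{r\tau t-\psi(r\tau)}$ and
$$W_n(\theta,\xi)=Y(\theta\tau,t+\xi/\tau)=\log\Big(1+\int_0^\theta\lambda_n(r)e^{r\xi}dr\Big).$$
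Let $q_n$ be the density of $\tau(Z-t)$, divided by $\tau\delta$. By (3.3),
$$q_n(\xi)=(1+o(1))\exp\big(-\xi t/\tau-\xi^2/(2\tau^2)\big)\to e^{-\xi},$$
where the factor $1+o(1)$ does not depend on $\xi$. Also $\int W_nq_n\,d\xi=\theta$.

Lemma 3.1(a) gives $W_n(\theta,0)\le\theta+o(1)$. So every subsequence has a further subsequence along which $\lambda_n(r)dr$ converges vaguely to a measure $m$ on $[0,\infty)$. At continuity points $\theta$ of $m$,
$$W_n\to W=\log\Big(1+\int_{[0,\theta]}e^{r\xi}m(dr)\Big),$$
and Fatou's lemma gives $\int We^{-\xi}d\xi\le\theta$. It follows that $m([0,1])=0$, since otherwise $W\ge ce^\xi$ for $\xi<0$ and $\theta>1$.

Take continuity points $1<\theta_1<\theta_2$. The difference $W_n(\theta_2,\xi)-W_n(\theta_1,\xi)$ is at most $Ce^{\theta_1\xi}$ for $\xi\le0$, and at most $C(1+\xi)$ for $\xi\ge0$. Dominated convergence gives
$$\int\big(W(\theta_2,\xi)-W(\theta_1,\xi)\big)e^{-\xi}d\xi=\theta_2-\theta_1 .$$
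Thus $m$ has no atoms and charges every interval in $(1,\infty)$. For $\theta>1$ we conclude that $W(\theta,\xi)/\xi\to\theta$ as $\xi\to\infty$, so $e^{(\theta-1)\xi-W}$ is integrable.

Let $\theta_n\to\theta>1$. The functions $e^{\theta_n\xi-W_n(\theta_n,\xi)}q_n(\xi)$ are log-concave and have integrals $1/\lambda_n(\theta_n)$. They converge pointwise to $e^{(\theta-1)\xi-W}$. Log-concave functions with a positive integrable limit eventually have a common exponential majorant, so they converge in $L^1$. Hence $\lambda_n$ converges locally uniformly on $(1,\infty)$ to a positive continuous $\lambda$. This $\lambda$ is the density of $m$ and solves (3.5).

We have also shown that $\tau X(\theta_n\tau,t+\xi/\tau)q_n\to\Xi e^{-\xi}$ in $L^1$. By log-concavity again, $\Xi q_n\to\Xi e^{-\xi}$ in $L^1$. This proves the last assertion along the subsequence, and uniqueness extends it to the whole sequence. □

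For large $\theta$ the profile approaches a simple threshold.

**LEMMA 3.5.** *For $\theta>2$, $\int(\Xi(\theta,\xi)-\xi_+)^2e^{-\xi}d\xi\le C/(\theta-2)$.*

*Proof.* Let $X_\infty=(Z-t)_+$, which has mean $\delta$, and let $\mathcal E_\infty=E(X_\infty^2/2-ZX_\infty)$. Then
$$\mathcal E-\mathcal E_\infty=E\big[(X-X_\infty)^2/2+(t-Z)_+X\big].$$
The cross-entropy $E[X_\infty\log(X_\infty/X)]$ is nonnegative. Its derivative in $s$ is $-E[(X-X_\infty)(X-Z)]$, which by convexity is at most $-(\mathcal E-\mathcal E_\infty)$. At $s=2\tau$ the cross-entropy is at most $C\delta$, because $X$ increases in $u$ and $\tau X(2\tau,t)\to\Xi(2,0)>0$. Since $\mathcal E$ decreases, $E(X-X_\infty)^2\le C\delta/(s-2\tau)$. Put $s=\theta\tau$, rescale, and use Fatou's lemma. □

**4. The comparison images.** Fix $\theta_0\ge1$ and let $K=\lfloor\theta_0k_c\rfloor$. Constants may now depend on $\theta_0$. Put $\delta_j=\sigma x_j^*=d\,f(p_j)$. Let $X_j(s)$, $Y_j(s)$ and $\psi_j(s)$ be the functions of §3 with $\delta=\delta_j$ and $u=Z_j$. For $k<K$ define
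$$\tilde x_j^k=\frac{Y_j(\sigma k+\sigma)-Y_j(\sigma k)}{\sigma^2},\qquad\tilde v^k=\frac{P(\tilde x^k-x^*)}b,\qquad\tilde V^k=\sum_{l<k}\tilde v^l .$$
Then $E\tilde x^k=x^*$ and
$$P^T\tilde V^k=G\big(Y(\sigma k)-EY(\sigma k)\big). \tag{4.1}$$
On the event (2.2), Lemma 3.1(c) gives $|\partial_s\log X_j|\le C\tau$. Therefore
$$\log(\sigma\tilde x_j^k)=\sigma kZ_j-\psi_j(\sigma k)-Y_j(\sigma k)+O(\sigma\tau). \tag{4.2}$$

We use three facts about Gaussian vectors [18,19].

- An $L$-Lipschitz function of $g$ exceeds its mean by $rL$ with probability at most $e^{-r^2/2}$.
- For $q\ge2$ and a smooth function $S$ of $g$ with values in a Euclidean space, $\|S-ES\|_q\le C_q\|\nabla S\|_q$. The gradient carries the Hilbert-Schmidt norm, and $C_q$ does not depend on the dimensions (the Poincaré inequality).
- If standard normal variables $Z,Z'$ are jointly normal with correlation in $[0,\kappa]$, then $E|S(Z)S'(Z')|\le\|S\|_{1+\kappa}\|S'\|_{1+\kappa}$ (hypercontractivity).

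**LEMMA 4.1.** *We have $E\,b|\tilde v^k|^2\le C\sigma\tau N$. With probability tending to one, every entry of $P\sum_{k<K}\tilde x^k$ is at most $CK\rho b$.*

*Proof.* The expectation equals $\sum_{j,l}G_{jl}\operatorname{Cov}(\sigma\tilde x_j^k,\sigma\tilde x_l^k)$. By Lemma 3.1, the first Hermite coefficient and the second moment of $\sigma\tilde x_j^k$ are both at most $C\tau d$. The Hermite expansion bounds each covariance by $C(G_{jl}\tau^2d^2+G_{jl}^2\tau d)$. The sum is therefore at most $C\tau n^2d=C\sigma\tau N$.

By Lemma 3.1(a), $\sqrt Y$ is $s/2$-Lipschitz in $u$. By the logarithmic bound in Lemma 2.1, $(\sum_jP_{ij}Y_j(\sigma K))^{1/2}$ is then a Lipschitz function of $g$, with constant $\lesssim\sqrt{n/I}$. Its mean square is at most $C\tau dn^2/I$, and $nd$ is a positive power of $n$. Concentration gives $\sum_jP_{ij}Y_j(\sigma K)\le C\tau dn^2/I$ for all $i$. Divide by $\sigma^2$. □

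The next lemma shows that (4.2) has nearly the form (2.7). The one error that is not uniformly small has a definite sign.

**LEMMA 4.2.** *There are random vectors $\omega^k$ and $\nu^k\ge0$ with*
$$E\,b|\omega^k|^2\le n^{-c}N/\sigma,\qquad E\sum_{k<K}\tilde x^k\cdot\nu^k\le n^{-c}KN,$$
*such that, with probability tending to one, for all $k<K$ we have $|\omega^k|_\infty\le n^{-c}/\sigma$ and, in every pixel,*
$$\log(\sigma x^0)+\psi(\sigma k)+Y(\sigma k)=P^T(\tilde V^k+\omega^k)-\nu^k+O(n^{-c}). \tag{4.3}$$

*Proof.* We treat $Y$ first and the deterministic terms afterwards, suppressing the time $\sigma k$. Let $\pi_j=E\,\partial_uY_j$, so that $\pi_j\lesssim d$, and put $U_j=Y_j-EY_j-\pi_jZ_j$. Let $R=n^{c_1}$, with $c_1>0$ so small that $R^2\le d^{-1/8}$ and $R^3\le d^{-(1-\kappa)/(1+\kappa)}$.

*Step 1): high values of the noise are locally sparse.* Let $T=\{l:Z_l>\tau/2\}$. We claim that the number of points of $T$ in an $R$ by $R$ square of pixels has bounded moments of every order $q$.

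Choose a constant $D_q$ so that the sum of $m\le q$ of the $Z_l$, at mutual distances at least $D_q$, has variance at most $2m$. Such $m$ pixels all lie in $T$ with probability at most $e^{-m\tau^2/16}=d^{m/8}$. Every $q$-tuple of pixels contains a maximal $D_q$-separated subset, and its other members lie within $D_q$ of that subset. So the $q$th moment is at most $C_q\sum_{m\le q}(R^2d^{1/8})^m\le C_q$.

*Step 2): distant pixels.* Fix $j$ and let $S=\sum_{|l-j|>R}G_{jl}U_l$. Both $S$ and $\nabla S$ have mean zero. Two applications of the Poincaré inequality give $\|S\|_q\le C_q\|\nabla^2S\|_q$. With $c_l=G_{jl}\,\partial_u^2Y_l$, and sums restricted to distances greater than $R$ from $j$,
$$|\nabla^2S|^2\le4\sum_{l,l'}c_lc_{l'}G_{ll'}^2\lesssim\sum_lc_l^2 .$$
By Lemma 3.1(a), $\partial_u^2Y_l\lesssim1$ always, and $\partial_u^2Y_l\le d^{1/2}$ for $l\notin T$. Partition the pixels into $R$ by $R$ squares, and apply Step 1 and Minkowski's inequality. The result is $\|S\|_q\lesssim d^{1/2}+R^{-1}$ for each fixed $q$. There are only polynomially many pairs $(j,k)$. Hence, with probability tending to one, $|S|\le R^{-1/2}$ for all of them.

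*Step 3): nearby pixels.* On (2.2), the terms $EY_l+\pi_lZ_l$ with $|l-j|\le R$ contribute $\lesssim Rd$ to $(GU)_j$. Also $G_{jj}Y_j=Y_j+O(n^{-c})$. By (4.1) and Step 2,
$$Y=P^T(\tilde V^k-\omega')-\nu'+O(n^{-c}),$$
where
$$\omega'=\frac{P(\pi Z)}{\sigma^2b},\qquad\nu'_j=\sum_{0<|l-j|\le R}G_{jl}Y_l\ge0 .$$

We have $E\,b|\omega'|^2=\sigma^{-2}E[(\pi Z)\cdot G(\pi Z)]\lesssim n^2d^2/\sigma^2=dN/\sigma$. By Lemma 2.1, each entry of $\omega'$ is centered normal with standard deviation $\lesssim d\sqrt n$. By (2.1) this is $\lesssim n^{-1/2}/\sigma$. So $\omega'$ satisfies both required bounds.

Since $EY_j\lesssim d$ and $Y_j\lesssim1+|Z_j|$, we have $EY_j^{1+\kappa}\lesssim d$. As $Y$ increases with time, hypercontractivity gives
$$E\sum_{k<K}\tilde x^k\cdot\nu'\le\frac C{\sigma^2}\sum_{0<|l-j|\le R}E\big[Y_j(\sigma K)Y_l(\sigma K)\big]\lesssim\frac{n^2R^2d^{2/(1+\kappa)}}{\sigma^2}\le\frac N{\sigma R}.$$

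*Step 4): the deterministic terms.* These are the values at the pixel centers of
$$\Theta(p)=\log(d\,f_0(p))+\psi_{d\,f(p)}(\sigma k),$$
and $|\Theta|\le C\tau^2$. Let $h=n^{-c_2}$. Take the supremum of $\Theta$ over the points of $\Omega$ at distance less than $2h$ from $p$, with the value zero if there are none. Convolve this function with a smooth probability density supported in a disc of radius $h$, and call the result $\Theta_h$.

Then $\nu''_j=\Theta_h(p_j)-\Theta(p_j)$ lies in $[0,C\tau^2]$. By regularity and Lemma 3.2, $\nu_j''\le n^{o(1)}h$ except at $Chn^2$ pixels. Thus $E\,\tilde x^k\cdot\nu''=x^*\cdot\nu''\le n^{-c}N$.

The function $\Theta_h$ is smooth and compactly supported. The Radon inversion formula [20] represents it as
$$\Theta_h(p)=\frac1\pi\int_0^\pi\Gamma\big(\varphi,\,p\cdot(\cos\varphi,\sin\varphi)\big)\,d\varphi ,$$
where $\Gamma$ is a constant multiple of its ramp-filtered Radon transform. Finitely many derivatives of $\Theta_h$ control $\Gamma$ and $\nabla\Gamma$, so both are $\lesssim h^{-C_0}$ for an absolute constant $C_0$.

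Let $\omega''_i$ be the value of $\Gamma$ at the center of bin $i$. By the definition of $P$,
$$|(P^T\omega'')_j-\Theta_h(p_j)|\lesssim h^{-C_0}/n .$$
By (2.1),
$$b|\omega''|^2\lesssim h^{-2C_0}Ib\lesssim h^{-2C_0}n^{\alpha-1}N/\sigma,\qquad|\omega''|_\infty\lesssim h^{-C_0}n^{\alpha-1}/\sigma .$$
Choose $c_2$ small, and set $\omega^k=\omega''-\omega'$ and $\nu^k=\nu'+\nu''$. □

**5. The behavior of the iterates.** Assumptions (A1)–(A3), and (A4) for SMART, remain in force. The symbols $O_P$ and $o_P$ denote boundedness and convergence in probability.

**5.1. Reduction to a single pixel.**

**EMML-SMART 4** $\displaystyle\sum_{k<K}\big[KL(x^k,\tilde x^k)+KL(\tilde x^k,x^k)\big]=O_P(\varepsilon KN)$.

*Proof.* Work on the events of Lemmas 2.2, 4.1 and 4.2. By EMML-SMART 2 and Lemma 4.1, and since $\log K\le C\tau^2$,
$$S:=\sum_{k<K}\big(H^k+b|\tilde v^k|^2\big)=O_P(\tau^2N).$$
By (2.4), the vector $\bar\omega^k=\omega^k+k\beta$ obeys the same bounds as $\omega^k$ on these events. Subtract (4.2) from (2.7) and use (4.3). In every pixel,
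$$\log x^k-\log\tilde x^k=-P^T(V^k-\tilde V^k)+P^T\bar\omega^k-\nu^k-B^k+O(\varepsilon).$$
Take the inner product with $x^k-\tilde x^k$. The left side becomes the symmetric cross-entropy. Put $\tilde z^k=P\tilde x^k+b$. Since $x^k$, $\nu^k$ and $B^k$ are nonnegative, the right side is at most
$$-(z^k-\tilde z^k)\cdot(V^k-\tilde V^k)+(z^k-\tilde z^k)\cdot\bar\omega^k+\tilde x^k\cdot(\nu^k+B^k)+C\varepsilon\big(|x^k|_1+|\tilde x^k|_1\big). \tag{5.1}$$
We sum each of these four terms over $k<K$.

For the first term, (2.8) gives $z^k-\tilde z^k=b(v^k-\tilde v^k)+e^k+\bar e^k$. The leading part telescopes:
$$-b\sum_{k<K}(v^k-\tilde v^k)\cdot(V^k-\tilde V^k)=-\frac b2|V^K-\tilde V^K|^2+\frac b2\sum_{k<K}|v^k-\tilde v^k|^2\le CS .$$
We have $V^k\ge-CK\rho$ and, by Lemma 4.1, $\tilde V^k\le CK\rho$. Because $e^k\ge0$, these one-sided bounds suffice to give
$$-\sum_{k<K}e^k\cdot(V^k-\tilde V^k)\le CK\rho S .$$
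The part containing $\bar e^k$ is at most
$$C(\rho+n^{-c})\,b\Big(\sum_{k<K}\big(|v^k|+|\tilde v^k|\big)\Big)^2\le C(\rho+n^{-c})KS .$$
Since $K\ge n^c$, all three parts are $O_P(\varepsilon KN)$.

For the second term, write $z^k-\tilde z^k=(z^k-\mu)-b\tilde v^k$. By (2.3) and the Cauchy-Schwarz inequality, its sum is at most
$$C\Big(S\sum_{k<K}b|\bar\omega^k|^2\Big)^{1/2}+Cn^{-c}S/\sigma=O_P(n^{-c}KN).$$

In the third term, the part containing $\nu^k$ is covered by Lemma 4.2. The defect $B^k$ increases with $k$. So EMML 3, SMART 3 and Lemma 4.1 give
$$\sum_{k<K}\tilde x^k\cdot B^k\le\Big(\sum_{k<K}\tilde x^k\Big)\cdot B^K\le CK\sigma^2\tau^2\sum_{k<K}|\tilde x^k|_1+CK\rho S .$$
Now $E|\tilde x^k|_1=|x^*|_1$ and $K\sigma^2\tau^2\le n^{-c}$, so this is $O_P(\varepsilon KN)$. The same bound holds for the fourth term, by EMML-SMART 2. □

We can now prove the main theorem.

**EMML-SMART 5** For every fixed $\theta>0$,
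$$\max_{1/(\sigma\tau)\le k\le\theta k_c}\ \sum_j\big|x_j^k-\sigma^{-1}X_{\delta_j}(\sigma k,\zeta_j)\big|=o_P(N),$$
where $\delta_j=\sigma x_j^*$ and $X_\delta$ solves (3.1). The same holds with $Z_j$ in place of $\zeta_j$. In particular, over this range of $k$, any two runs of EMML or SMART on the same data, from regular starting images, differ in $\ell^1$ by $o_P(N)$.

*Proof.* Take $\theta_0=\theta+1$. Fix $0<\eta<1$ and let $m=\lceil\eta/(\sigma\tau)\rceil$. By EMML-SMART 4, every block $k\le l<k+m$ contains an $l$ with
$$KL(x^l,\tilde x^l)=O_P(\varepsilon KN/m)=O_P(\varepsilon\tau^2N/\eta)=o_P(N),$$
uniformly in $k$. By (2.6) and $|x^l|_1\le CN$, we get $|x^l-\tilde x^l|_1=o_P(N)$.

By EMML-SMART 2, $|x^k-x^l|_1\le C\sqrt\eta\,N$. Since $|\partial_s\log X_j|\le C\tau$, we have $X_j(\sigma k)=(1+O(\eta))\sigma\tilde x_j^l$. Letting $\eta\to0$ proves the assertion for $Z$.

By Lemma 3.1(b) and (2.2), replacing $Z_j$ with $\zeta_j$ changes $X$ by a factor $1+O(\varepsilon)$. □

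**5.2. The two phases.** Write $t_j=t_{\delta_j}$, so that $E(Z-t_j)_+=\sigma x_j^*$.

**EMML-SMART 6** If $\theta<1$, then
$$\sum_j\big|x_j^k-x_j^*\exp(k\sigma\zeta_j-k^2\sigma^2/2)\big|=o_P(N)$$
for every sequence $k=k(n)$ with $1/(\sigma\tau)\le k\le\theta k_c$. If, in addition, $k\sigma\to s\in[0,\infty)$, then
$$|x^k-x^*|_1/N\to4\Phi(s/2)-2\quad\text{in probability.}$$

*Proof.* With $Z$ in place of $\zeta$, the first assertion follows from EMML-SMART 5, Lemma 3.3 and Markov's inequality. Passing to $\zeta$ again costs a factor $1+O(\varepsilon)$.

For the second assertion, the variables $|e^{k\sigma Z_j-k^2\sigma^2/2}-1|$ have means tending to $4\Phi(s/2)-2$. Their covariances are $O(G_{jl})$, and $\sum_{j,l}G_{jl}=O(n^3)$. Apply Chebyshev's inequality. □

**EMML-SMART 7** If $k/k_c\to\theta\in(1,\infty)$, then, with $\Xi$ defined by (3.5),
$$\sum_j\Big|x_j^k-\frac1{\sigma\tau}\,\Xi\big(\theta,\tau(\zeta_j-t_j)\big)\Big|=o_P(N).$$

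*Proof.* Combine EMML-SMART 5 with Lemma 3.4 and Markov's inequality. The slope of $\log\Xi$ in $\xi$ lies in $[0,\theta]$, so $Z$ may be replaced with $\zeta$. □

**EMML-SMART 8** Let $k/k_c\to\theta\in(0,\infty)$, with $\theta\ne1$. The least number of pixels that together carry half of $|x^k|_1$ is
$$n^{2-\alpha\min(\theta,1)^2+o_P(1)} .$$
For $\theta>1$, the $\ell^1$ distance from $x^k$ to the log-normal image (1.1) is at least $(1-o_P(1))N$.

*Proof.* Let $\bar x$ be the approximating image in EMML-SMART 6 or 7, with $Z$ in place of $\zeta$.

Suppose $\theta<1$. Weighting the law of $Z_j$ by $\bar x_j/x_j^*$ shifts its mean to $k\sigma$. So all but $o_P(N)$ of the intensity of $\bar x$ lies where $|Z_j-k\sigma|\le\sqrt\tau$. There $\bar x_j/x_j^*=n^{\alpha\theta^2+o(1)}$.

Suppose $\theta>1$. By the $L^1$ convergence of $\Xi q_n$ in the proof of Lemma 3.4, all but $o_P(N)$ of the intensity lies where $|\tau(Z_j-t_j)|\le\sqrt\tau$. There $\bar x_j/x_j^*=n^{\alpha+o(1)}$.

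In either case, the pixels with $|x_j^k-\bar x_j|>\bar x_j/2$ carry only $o_P(N)$ of $x^k$. Since $|x^k|_1=(1+o_P(1))N$, the count follows.

When $\theta>1$, the log-normal image equals $x_j^*\,n^{\alpha(2\theta-\theta^2)+o(1)}$ on the pixels just described. As $2\theta-\theta^2<1$, it is negligible there compared with $\bar x_j$. □

**Remark** The error of the image becomes appreciable after a number of iterations of order $1/\sigma$. The intensity then moves to pixels with noise values near $k\sigma$. At $k_c$ these pixels become bright enough to explain their own back-projected noise, and the concentration stops. By Lemma 3.5, the later iterations bring the profile toward that of the thresholded back-projection $(\zeta_j-t_j)_+/\sigma$. The two algorithms light essentially the same pixels throughout. This gives a finite-iteration counterpart of the agreement of supports observed in [7].

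**Comment** We have not been able to remove (A3). Its most important use is in the first term of (5.1), where the background limits how far a fitted bin can fall below its mean. Without it, the noise level would vary across the image, and we expect each region to freeze at its own iteration number. Our results concern $k$ up to a fixed multiple of $k_c$; they make no assertion about the exact zeros of the limit.
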